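# THE CONVEX SETS FOR WHICH ROBINSON'S UPPER LIPSCHITZ THEOREM HOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a finite-dimensional nonlinear program with constraint $g(x)\in K$, at a stationary point where the constraints are regular and Robinson's second-order sufficient condition (which has no curvature term) holds for every multiplier. Robinson proved that if $K$ is polyhedral, then the stationary points and the multipliers are upper Lipschitzian under perturbation. We determine all closed convex sets $K$, and all points of them, at which these conclusions hold for every such program.

For the stationary points, the necessary and sufficient condition is an elementary "step-back" property. Every product of planar convex sets has it, while a certain set in $R^3$ with $C^1$ boundary does not. For stationary points and multipliers together, the condition is that the tangent cone be polyhedral and approximate $K$ to second order. At the vertex of a cone both conditions reduce to polyhedrality.

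Under the same hypotheses, for an $r\times r$ semidefinite constraint vanishing at the solution, the stationary points either are upper Lipschitzian or admit no Hölder exponent above $2/3$. The exponent $2^{r-1}/(2^r-1)$ is always valid and cannot be improved.

AMS Subject Classification: 90C31, 49J53, 52A20

Key Words: Nonlinear programming, Generalized equations, Upper Lipschitz continuity, Polyhedrality

## SIGNIFICANCE AND EXPLANATION

One would like the error in the solution of an optimization problem to be at most proportional to the error in its data. A classical theorem guarantees this, under two standard conditions and even with redundant constraints, provided that the constraints are finitely many smooth equations and inequalities. Many models now contain nonsmooth functions or matrix inequalities. We identify exactly which convex constraints preserve the guarantee. Some very rough ones do, while matrix inequalities in general do not. For the latter we find how much accuracy can be lost.

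## 1. Introduction.

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\in K, \tag{1.1}$$

where $K\subset R^m$ is closed and convex. The functions $f$ and $g$ are continuously differentiable near $x_0\in R^n$ and twice differentiable at $x_0$. Let $N_K(y)$ be the normal cone to $K$ at $y$, empty if $y\notin K$. Stationary points and multipliers are the solutions, for $a=0$ and $b=0$, of the generalized equation

$$f'(x)+g'(x)^*u=a,\qquad u\in N_K(g(x)+b). \tag{1.2}$$

We measure a perturbation by $\varepsilon:=\max\{|a|,|b|\}$. This covers arbitrary changes of the data, since a stationary pair for data $(\tilde f,\tilde g)$ solves (1.2) with $a=(f-\tilde f)'(x)+(g-\tilde g)'(x)^*u$ and $b=(\tilde g-g)(x)$.

Let $x_0$ be a stationary point with multiplier set $U_0$, and put $y_0:=g(x_0)$. We call (1.1) *admissible* if its constraints are regular at $x_0$ and the second-order sufficient condition holds for every multiplier; Section 2 recalls both conditions. A solution of (1.2) is *small* if $|x-x_0|+\varepsilon$ lies below a positive threshold depending on the problem. Writing $d[\cdot,\cdot]$ for the distance from a point to a set, we ask whether there is a constant $\lambda$ such that all small solutions satisfy

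$$|x-x_0|\le\lambda\varepsilon, \tag{P}$$

$$d[u,U_0]\le\lambda\varepsilon. \tag{M}$$

Robinson [17] showed that the stationary point of an admissible problem persists under perturbation, whatever the convex set. He proved (P) and (M) when the set is polyhedral [17, Th. 4.2], using his theory of polyhedral multifunctions [16]. His constraints have the form $g(x)\in Q^\circ$, $x\in C$. That form reduces to ours by taking a product, and ours reduces to it by adding a slack variable.

Our purpose is to find exactly what can replace polyhedrality.

In Section 3 we prove that (P) holds for all admissible problems with $g(x_0)=y_0$ if and only if $K$ has the *step-back property* at $y_0$. Roughly, a point of $K$ near $y_0+tk$ must stay within $O(t^2)$ of $K$ when it is moved by $-tk/2$. This property requires neither smoothness nor finitely many faces. It holds for all products of planar convex sets, and for finite systems of real-valued separable convex inequalities with a Slater point.

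In Section 4 we prove that (P) and (M) both hold for all these problems if and only if the tangent cone at $y_0$ is polyhedral and approximates $K$ to second order. We also give a necessary and sufficient condition for an individual admissible problem. Section 5 finds the Hölder exponents that replace (P) at the vertex of a cone, with sharp bounds for semidefinite constraints.

Earlier work follows two main lines. One keeps polyhedral structure and relaxes other hypotheses; see Hager and Gowda [5], Klatte [9], and Gfrerer and Klatte [4]. The other allows more general sets and places an extra hypothesis on the individual problem. Bonnans and Shapiro [2, §4.4] obtain a square-root estimate in general, and a Lipschitz estimate when the multiplier system has an error bound. They also show by a semidefinite example that Lipschitz behavior can fail. For unique multipliers, characterizations are due to Ding, Sun and Zhang [3] and to Mohammadi, Mordukhovich and Sarabi [13]. Nonunique multipliers are treated in [11, 14] for sets smoothly reducible to cones, and in [8] for semidefinite programs.

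We do not know of an earlier description of the sets for which the theorem of [17] is true. For cones, our answer is closely related to the characterizations of polyhedra by Mirkil [12] and Klee [10]. The good behavior of separable functions has a precedent in proximity theorems for separable objectives over polyhedra [6].

Our results are finite-dimensional. For general $K$ they concern Robinson's form of the second-order condition; we do not settle the corresponding questions for weaker conditions containing a curvature term.

## 2. A review of the hypotheses, and a comparison theorem.

From now on we translate so that $x_0=0$ and $y_0=0$. Let $T$ and $N$ be the tangent and normal cones to $K$ at $0$, and put

$$c:=f'(0),\qquad A:=g'(0),\qquad H(u):=f''(0)+\langle u,g\rangle''(0).$$

Then $U_0=\{u\in N\mid c+A^*u=0\}$, and $H$ is affine in $u$. The letter $C$ denotes constants that may change from line to line.

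The constraints are *regular* if $N\cap\ker A^*=\{0\}$. A direction $h$ is *critical* if $Ah\in T$ and $\langle c,h\rangle=0$. The *second-order sufficient condition* holds for $u\in U_0$ if $\langle h,H(u)h\rangle>0$ for every critical $h\ne0$.

We use two facts about admissible problems from [17, Ths. 3.1–3.3].

(R1) The set $U_0$ is compact and convex, and $d[u,U_0]\to0$ along solutions of (1.2) with $|x|+\varepsilon\to0$.

(R2) For $a=0$ and all small $b$ there are solutions of (1.2), with $x\to0$ as $b\to0$.

For a small solution write $y:=g(x)+b$. Since $u$ is bounded, Taylor expansion gives

$$c+A^*u=a-H(u)x+o(|x|),\qquad y=Ax+b+\tfrac12g''(0)(x,x)+o(|x|^2). \tag{2.1}$$

One observation will be needed twice. Suppose a sequence of solutions has $0<t_j:=|x_j|\to0$ and $\varepsilon_j=o(t_j)$. Along a subsequence, $x_j/t_j\to h$ and $u_j\to u\in U_0$. Then

$$y_j/t_j\to Ah,\quad\text{and } h \text{ is a critical unit vector.} \tag{2.2}$$

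Indeed, the limit follows from (2.1), so $Ah\in T$ and $\langle u,Ah\rangle\le0$. Since $0\in K$, we have $\langle u_j,y_j\rangle\ge0$, which gives the opposite inequality. Hence $\langle c,h\rangle=-\langle u,Ah\rangle=0$.

**LEMMA 2.1:** *Let (1.1) be admissible. There are $\mu>0$ and $C$ such that, for every small solution of (1.2) and every $v$ sufficiently near $U_0$,*

$$\langle v-u,y\rangle\ \ge\ \mu|x|^2+\langle c+A^*v,x\rangle+\langle v-u,b\rangle-C\varepsilon^2. \tag{2.3}$$

PROOF: Put $w:=(u+v)/2$, which is near $U_0$ by (R1). From (2.1),

$$\langle v-u,y\rangle=\langle c+A^*v,x\rangle-\langle a,x\rangle+\langle x,H(w)x\rangle+\langle v-u,b\rangle+o(|x|^2).$$

It therefore suffices to find $\mu>0$ and $C$ with $\langle x,H(w)x\rangle\ge2\mu|x|^2-C\varepsilon^2$.

If there were none, we could find solutions with $|x_j|+\varepsilon_j\to0$, and points $w_j\to w\in U_0$, such that

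$$\langle x_j,H(w_j)x_j\rangle<j^{-1}|x_j|^2-j\varepsilon_j^2 .$$

This forces $x_j\neq0$ and $\varepsilon_j=o(|x_j|)$. By (2.2) we would obtain a critical unit vector $h$ with $\langle h,H(w)h\rangle\le0$, contrary to admissibility. ∎

We compare (1.1) with the projection problem

$$\text{minimize } \langle c,x\rangle+\tfrac12|x|^2\quad\text{subject to } Ax+b\in K. \tag{2.4}$$

For $b=0$ this problem is admissible and has the same multiplier set $U_0$. Thus for small $b$ it has a unique minimizer $\hat x=\hat x(b)$ and a multiplier $\hat u$, with

$$c+\hat x+A^*\hat u=0,\qquad \hat u\in N_K(A\hat x+b).$$

Moreover, $\hat x\to0$ and $d[\hat u,U_0]\to0$ as $b\to0$.

**THEOREM 2.2:** *Let (1.1) be admissible. There is a constant $C$ such that every small solution of (1.2) satisfies*

$$C^{-1}(|\hat x(b)|+\varepsilon)\ \le\ |x|+\varepsilon\ \le\ C(|\hat x(b)|+\varepsilon).$$

PROOF: Monotonicity of $N_K$ gives $\langle\hat u-u,y\rangle\le\langle\hat u-u,A\hat x+b\rangle$. Combining this with (2.3) for $v=\hat u$, we obtain

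$$\mu|x|^2-\langle\hat x,x\rangle-C\varepsilon^2\le\langle A^*(\hat u-u),\hat x\rangle=-|\hat x|^2-\langle c+A^*u,\hat x\rangle .$$

By (2.1), $|c+A^*u|\le C(|x|+\varepsilon)$. Hence

$$\mu|x|^2+|\hat x|^2\le C\big(|x||\hat x|+\varepsilon|\hat x|+\varepsilon^2\big),$$

which implies both inequalities. ∎

Thus, up to constants and terms of order $\varepsilon$, all nearby stationary points move by the same amount, and that amount depends only on $c$, $A$, $K$ and $b$. We ask next which sets $K$ make it of order $\varepsilon$ in every admissible problem.

## 3. Upper Lipschitz continuity of the stationary points.

**DEFINITION 3.1:** The set $K$ has the *step-back property* at $y_0\in K$ if for each $k\in R^m$ there are $\lambda,\delta>0$ such that

$$y\in K,\quad 0<t<\delta,\quad |y-y_0-tk|\le\delta t\quad\Longrightarrow\quad d[y-\tfrac12tk,\,K]\le\lambda t^2 .$$

By convexity, one can always move from $y$ straight toward $y_0$. The definition asks that one can also move along the fixed direction $-k$, at a cost of second order. The constants may depend on $k$.

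**LEMMA 3.2:** *The set $K$ has the step-back property at $0$ if and only if*

$$\liminf_{j\to\infty}\ \langle u_j,k\rangle/t_j\ \ge\ 0 \tag{3.1}$$

*whenever $0<t_j\to0$, $y_j\in K$, $y_j/t_j\to k$, and $u_j\in N_K(y_j)$ is bounded.*

PROOF: For $u\in N_K(y)$ and any point $p$,

$$\langle u,p-y\rangle\le|u|\,d[p,K]. \tag{3.2}$$

Let $y_j\in K$ with $y_j/t_j\to k$, and fix $\theta\in(0,1)$. Put $p_j:=y_j-(1-\theta)t_jk$, and let $q_j$ be its projection on $K$. Since $\theta y_j\in K$ and $p_j-\theta y_j=o(t_j)$, we have $q_j/(\theta t_j)\to k$.

Let $w_j\in N_K(q_j)$ be the unit vector along $p_j-q_j$, or zero if $p_j\in K$. Since $\langle w_j,y_j-q_j\rangle\le0$,

$$d[p_j,K]=\langle w_j,p_j-q_j\rangle\le-(1-\theta)t_j\langle w_j,k\rangle . \tag{3.3}$$

Suppose the step-back property holds. Apply it at $q_j$ with $t=\theta t_j$, and use (3.2). This gives $\langle w_j,k\rangle\ge-2\lambda\theta t_j$ for large $j$. By (3.3),

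$$d[p_j,K]\le2\lambda\theta(1-\theta)t_j^2 .$$

Now (3.2), applied at $y_j$ with $p=p_j$, yields $\langle u_j,k\rangle\ge-2\lambda\theta t_j|u_j|$. As $\theta$ is arbitrary, (3.1) follows.

Conversely, suppose the property fails for some $k$. Taking $\theta=\frac12$, we can choose $t_j$ and $y_j$ as above with $d[p_j,K]>jt_j^2$. Then (3.3) gives $\langle w_j,k\rangle<-2jt_j$, so the sequences $t_j/2$, $q_j$, $w_j$ violate (3.1). ∎

Monotonicity arguments such as those of Section 2 pair the optimality condition with the displacement itself. In the next proof we pair it with the limiting direction of the displacement. This removes any need to estimate the multipliers.

**THEOREM 3.3:** *For a closed convex set $K\subset R^m$ and $y_0\in K$, the following are equivalent.*

*(a) $K$ has the step-back property at $y_0$.*

*(b) Every admissible problem with $g(x_0)=y_0$ satisfies (P).*

*(c) The estimate (P) holds, for $a=0$, in every admissible problem with $g(x_0)=y_0$ in which $f$ is convex quadratic, $g$ is affine, and $n=2+m-\dim K$.*

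PROOF: Assume (a), and suppose (P) fails for an admissible problem. Then there are solutions with $0<t_j=|x_j|\to0$ and $\varepsilon_j=o(t_j)$. Take $h$ and $u$ as in (2.2), and put $k:=Ah$. Since $\langle c,h\rangle=0$, (2.1) gives

$$\langle u_j,k\rangle/t_j=\langle c+A^*u_j,h\rangle/t_j\ \longrightarrow\ -\langle h,H(u)h\rangle<0 .$$

This contradicts Lemma 3.2. Thus (a) implies (b), and (b) contains (c).

Now suppose (a) fails. By Lemma 3.2 there are $0<t_j\to0$, points $y_j\in K$ with $y_j/t_j\to k$, bounded $u_j\in N_K(y_j)$, and $\beta\in(0,1]$ such that

$$\langle u_j,k\rangle\le-\beta t_j. \tag{3.4}$$

Let $E$ be the span of $K$. Choose $e\in K$ and $\delta>0$ so that $K$ contains the closed ball of $E$ with center $e$ and radius $\delta$. Then

$$\langle u,e\rangle\le-\tfrac12\delta|u|\qquad\text{for } u\in N_K(y)\cap E,\ \ |y|\le\tfrac12\delta. \tag{3.5}$$

Projecting $u_j$ on $E$ preserves both normality and (3.4). By (3.5) we may then rescale so that $\langle u_j,e\rangle=-1$. The sequence remains bounded, and (3.4) still holds after decreasing $\beta$. Pass to a subsequence with $u_j\to u_0\in N\cap E$. As in the proof of (2.2), $\langle u_0,k\rangle=0$.

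For $x=(\xi,\eta,z)\in R\times R\times E^\perp$, consider

$$\text{minimize } \eta+\tfrac12\xi^2\quad\text{subject to } \xi k+\eta e+z\in K. \tag{3.6}$$

The origin is stationary, with multiplier $u_0$. An element of $N\cap\ker A^*$ lies in $E$ and is orthogonal to $e$, so it vanishes by (3.5). A critical direction has $z=0$ and $\eta=0$, so the second-order condition holds for every multiplier. Hence (3.6) is admissible.

Perturb its constraint by $b_j:=y_j-t_jk=o(t_j)$, and let $x_j=(\xi_j,\eta_j,z_j)\to0$ be given by (R2). The perturbed feasible set is convex and contains $(t_j,0,0)$. Stationarity of $x_j$ therefore gives

$$\eta_j\le\xi_j(t_j-\xi_j).$$

Since $u_j\in N_K(y_j)$ and $g(x_j)+b_j\in K$, we also have

$$(\xi_j-t_j)\langle u_j,k\rangle\le\eta_j .$$

If $\xi_j<t_j$, these inequalities and (3.4) imply $\xi_j\ge\beta t_j$. The same bound is trivial if $\xi_j\ge t_j$. Thus $|x_j|\ge\beta t_j$ while $|b_j|=o(t_j)$, and (c) fails. ∎

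In particular, if $K$ has interior points and (P) fails for some admissible problem, then it fails for a convex problem in two variables. We now examine which sets pass the test.

**THEOREM 3.4:** *Let $K$ be closed and convex.*

*(a) If $K$ has the step-back property at $y_0$, then its tangent cone there is polyhedral. A cone has the property at its vertex if and only if it is polyhedral.*

*(b) The property is preserved by finite products.*

*(c) If $K\subset R^2$, then $K$ has the property at every point.*

*(d) Suppose that $K=\{y\mid\varphi_i(y)\le0,\ i=1,\dots,p\}$ and that some point satisfies all these inequalities strictly. If each $\varphi_i$ is a finite sum $\sum_l\varphi_{il}(\langle a_{il},y\rangle)$ with convex $\varphi_{il}:R\to R$, then $K$ has the property at every point.*

PROOF: We again take $y_0=0$.

(a) Let $k\in T$, and let $k'\in T$ satisfy $|k'-k|<\delta$, with $\delta$ as in Definition 3.1. There are points $tk'+o(t)$ in $K$. Stepping back from them and letting $t\to0$ shows that $k'-\frac12k\in T$.

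Write $T$ as the orthogonal sum of its lineality space and a pointed cone $T_1$. If $T_1$ had infinitely many extreme rays, their unit generators would contain a sequence $k_j\to k$ with $k_j\ne k$. For large $j$,

$$k_j=\tfrac12k+(k_j-\tfrac12k)$$

would be a decomposition within $T_1$, contradicting extremality. So $T$ is polyhedral.

If $K$ is a polyhedral cone, then $k'-\frac12k\in K$ whenever $k\in K$ and $k'\in K$ is near $k$, as one checks for each defining inequality. For $k\notin K$ the condition is vacuous. This proves the remaining assertion.

(b) This follows directly from Definition 3.1.

(c) For sequences as in Lemma 3.2, we show that $\langle u_j,k\rangle\ge0$ eventually. Otherwise pass to a subsequence on which $\langle u_j,k\rangle<0$, and choose orthonormal coordinates with $k$ on the positive first axis. For large $j$ we have $y_{j1}>0$ and $u_{j1}<0$, and $y_{j2}=o(y_{j1})$.

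Since $\langle u_j,y_j\rangle\ge0$, the product $u_{j2}y_{j2}$ is positive. After passing to a subsequence and reflecting, we may suppose both factors positive. Then

$$|u_{j1}|/u_{j2}\le y_{j2}/y_{j1}\to0 .$$

Thus $u_j/|u_j|\to(0,1)$, and $(0,1)\in N$. This contradicts $y_{j2}>0$.

(d) Take sequences as in Lemma 3.2. By the Slater condition, $u_j$ is a nonnegative combination of subgradients of the functions $\varphi_i$ that vanish at $y_j$. Consider an index $i$ for which $\varphi_i(y_j)=0$ infinitely often. Then $\varphi_i(0)=0$ and $\varphi_i'(0;k)=0$.

Every subgradient of $\varphi_i$ at $y_j$ has the form $\sum_l\zeta_la_{il}$, with $\zeta_l\in\partial\varphi_{il}(\langle a_{il},y_j\rangle)$. If $\langle a_{il},k\rangle\ne0$, then $\langle a_{il},y_j\rangle$ eventually has the same sign. Monotonicity of the slopes of $\varphi_{il}$ gives

$$\sum_l\zeta_l\langle a_{il},k\rangle\ \ge\ \sum_l\varphi_{il}'(0;\langle a_{il},k\rangle)=\varphi_i'(0;k)=0 .$$

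Hence $\langle u_j,k\rangle\ge0$ for large $j$. ∎

**COROLLARY 3.5:** *If $K$ is a finite product of closed convex subsets of $R^2$ and of sets as in Theorem 3.4(d), then every admissible problem satisfies (P).*

For example, the corollary allows finitely many constraints $\|g_i(x)\|_{p_i}\le1$ with $1\le p_i<\infty$. It requires neither unique multipliers nor Lipschitzian gradients for these norms.

The dimension two cannot be raised, even for sets with $C^1$ boundary. Let $K\subset R^3$ be the epigraph of the convex, continuously differentiable function

$$\psi(z):=(|z|-z_1)^{3/2},\qquad z\in R^2 .$$

Take $z=t(\cos\theta,\sin\theta)$ with $1-\cos\theta=t^{1/3}$. Then $(z,\psi(z))/t\to k=(1,0,0)$ as $t\to0$. The normal $u=(\psi'(z),-1)$ satisfies $\langle u,k\rangle=-\frac32t$, so (3.1) fails. Here the tangent cone is a half-space, which shows that the necessary condition in Theorem 3.4(a) is not sufficient.

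## 4. Upper Lipschitz continuity of the multipliers.

We first treat an individual problem. Let

$$s(v):=\sup\{\langle v,y\rangle\mid y\in K\}.$$

Since $y_0=0$, this function is nonnegative and vanishes exactly on $N$. For the convex problem (2.4), the next result is essentially the known relation between upper Lipschitz continuity and quadratic growth of the dual objective; compare [1]. For sets reducible to cones it is close to the results of [2, 11, 14].

**THEOREM 4.1:** *An admissible problem satisfies (M) if and only if there is $\nu>0$ such that*

$$s(v)+|c+A^*v|^2\ \ge\ \nu\,d[v,U_0]^2\qquad\text{for all } v \text{ near } U_0 . \tag{4.1}$$

*In that case it also satisfies (P).*

PROOF: For a small solution, apply (2.3) with $v$ the point of $U_0$ nearest to $u$. Since $\langle u,y\rangle=s(u)$ and $\langle v,y\rangle\le0$, we obtain

$$s(u)+\mu|x|^2\ \le\ \varepsilon\,d[u,U_0]+C\varepsilon^2 . \tag{4.2}$$

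Thus (M) implies (P). Combining (4.2) with (2.1) also gives

$$s(u)+|c+A^*u|^2\le C\big(\varepsilon\,d[u,U_0]+\varepsilon^2\big),$$

so (4.1) implies (M).

Conversely, assume (M). Let $v$ be near $U_0$, let $v_0$ be its projection on $U_0$, and put $\sigma:=|v-v_0|$. Fix $\theta\in(0,1)$. By (R2), there is a small solution for $a=0$ and $b=\theta(v-v_0)$; here $\varepsilon=\theta\sigma$.

Every $w\in U_0$ satisfies $\langle v-w,v-v_0\rangle\ge\sigma^2$. Hence (M) gives $\langle v-u,b\rangle\ge\theta(1-\lambda\theta)\sigma^2$. Also $\langle v-u,y\rangle\le s(v)$. Substituting in (2.3) and completing the square in $x$, we find

$$s(v)+\frac1{4\mu}|c+A^*v|^2\ \ge\ \theta\big(1-(\lambda+C)\theta\big)\sigma^2 .$$

A sufficiently small $\theta$, independent of $v$, gives (4.1). ∎

**THEOREM 4.2:** *Let $K$ be closed and convex, with tangent cone $T$ at $y_0\in K$. Both (P) and (M) hold for every admissible problem with $g(x_0)=y_0$ if and only if $T$ is polyhedral and, for some $\kappa$,*

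$$d[y_0+h,K]\le\kappa|h|^2\qquad\text{for all } h\in T. \tag{4.3}$$

PROOF: Suppose the two conditions hold. Let $v$ lie in a fixed bounded neighborhood of $U_0$, and let $h$ be its projection on $T$. Since $T$ and $N$ are polar, $|h|=d[v,N]$ and $\langle v,h\rangle=|h|^2$. Applying (4.3) to $\theta h$ gives

$$s(v)\ge\theta(1-\kappa\theta|v|)\,d[v,N]^2 .$$

For a small fixed $\theta$, this bounds $d[v,N]^2$ by $Cs(v)$. As $N$ is polyhedral, Hoffman's bound [7] gives

$$d[v,U_0]\le C\big(d[v,N]+|c+A^*v|\big).$$

Thus (4.1) holds, and Theorem 4.1 applies.

For the converse, Theorems 3.3 and 3.4(a) show that $T$ is polyhedral. Since $d[h,K]\le|h|$, it suffices to prove (4.3) for small $h$. This is trivial if $0$ lies in the relative interior of $K$.

Otherwise take $E$ and $e$ as in (3.5). There is a nonzero element of $N\cap E$, which we scale to have inner product $-1$ with $e$. It is a multiplier at the origin for the problem

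$$\text{minimize } \eta\quad\text{subject to } \eta e+z\in K,\qquad(\eta,z)\in R\times E^\perp .$$

The constraints are regular by (3.5), and the only critical direction is zero. So this problem is admissible.

Let $h\in T\setminus K$ be small, and let $y$ be its projection on $K$; then $|y|\le|h|$. By (3.5), some positive multiple $u$ of $h-y$ has $\langle u,e\rangle=-1$. The pair $(0,u)$ solves (1.2) with $a=0$ and $b=y$. Therefore (M) gives $d[u,N]\le\lambda|h|$. Using $\langle u,y\rangle\ge0$ and $h\in T$, we obtain

$$|u|\,|h-y|=\langle u,h-y\rangle\le\langle u,h\rangle\le d[u,N]\,|h|\le\lambda|h|^2 .$$

Since $|u|\ge1/|e|$, this proves (4.3). ∎

The classes in Theorems 3.3 and 4.2 are different. The planar set $\{y\mid y_2\ge|y_1|^{3/2}\}$ has the step-back property but violates (4.3) at the origin. At the vertex of a cone they coincide, and Robinson's assumption of polyhedrality is then necessary as well as sufficient.

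## 5. Hölder exponents in the nonpolyhedral conic case.

In this section $K$ is a closed convex cone and $g(x_0)=0$. Then $N=K^\circ$, and every normal cone to $K$ is contained in $N$. We say that a problem *admits the exponent* $\alpha$ if its small solutions satisfy $|x|\le C\varepsilon^\alpha$.

**THEOREM 5.1:** *Let $K$ be a closed convex cone, let (1.1) be admissible with $g(x_0)=0$, and let $\frac12<\alpha\le1$. The problem admits the exponent $\alpha$ if and only if*

$$d[v,U_0]\le C\,|c+A^*v|^{\,2-1/\alpha}\qquad\text{for all } v\in N \text{ near } U_0 . \tag{5.1}$$

*In that case small solutions also satisfy $d[u,U_0]\le C\varepsilon^{2\alpha-1}$.*

PROOF: Assume (5.1), and put $\rho:=|x|+\varepsilon$. By (2.1), $d[u,U_0]\le C\rho^{2-1/\alpha}$. Since $\varepsilon\le\rho\le\rho^{2-1/\alpha}$ for small solutions, (4.2) gives

$$\rho^2\le C\varepsilon\rho^{2-1/\alpha}.$$

Both asserted estimates follow.

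Conversely, suppose the exponent $\alpha$ is admitted. By (R2) and Theorem 2.2, $|\hat x(b)|\le C|b|^\alpha$ for small $b$. Let $v\in N\setminus U_0$ be near $U_0$, let $v_0$ be its projection on $U_0$, and let $e$ be the unit vector along $v-v_0$.

Because $K$ is a cone, $h_t:=\hat x(te)/t$ attains the minimum

$$\phi(t):=\min\{\langle c,h\rangle+\tfrac12t|h|^2\mid Ah+e\in K\}.$$

For small $t>0$ we have $|h_t|\le Ct^{\alpha-1}$, uniformly in $e$. Using $h_{t/2}$ as a trial point gives

$$\phi(t)\le\phi(t/2)+\tfrac14t|h_{t/2}|^2\le\phi(t/2)+Ct^{2\alpha-1}. \tag{5.2}$$

A multiplier $\hat u_t$ of (2.4) for $b=te$ is orthogonal to $Ah_t+e$. Consequently

$$\phi(t)\le\langle c,h_t\rangle+t|h_t|^2=\langle\hat u_t,e\rangle .$$

The point $v_0$ maximizes $\langle\cdot,e\rangle$ over $U_0$, so (R1) gives $\limsup_{t\to0}\phi(t)\le\langle v_0,e\rangle$. Summing (5.2) over $t,t/2,t/4,\dots$, we conclude that

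$$\langle c,h_t\rangle\le\langle v_0,e\rangle+Ct^{2\alpha-1}.$$

Put $\tau:=|c+A^*v|>0$. From $\langle v,Ah_t+e\rangle\le0$ we get $\langle v,e\rangle\le\langle c,h_t\rangle+\tau|h_t|$. Therefore

$$d[v,U_0]=\langle v-v_0,e\rangle\le C\big(t^{2\alpha-1}+\tau t^{\alpha-1}\big).$$

The choice $t=\tau^{1/\alpha}$ proves (5.1). ∎

For semialgebraic cones, the loss caused by giving up polyhedrality has a definite minimum size.

**COROLLARY 5.2:** *If $K$ is a nonpolyhedral closed convex semialgebraic cone, then some admissible problem with $g(x_0)=0$ admits no exponent greater than $2/3$.*

PROOF: The polar cone $N$ is also semialgebraic and nonpolyhedral. Let $B$ be a compact semialgebraic base of its pointed part. The extreme points of $B$ form an infinite semialgebraic set, which therefore contains a $C^2$ arc $v(t)$, $|t|<1$, with $w:=v'(0)\ne0$. Since $w$ is parallel to the base, neither $w$ nor $-w$ belongs to $N$.

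Choose $A$ with $\ker A^*$ spanned by $w$, and put $c:=-A^*v(0)$. Then (2.4), with $b=0$, is admissible. Its multiplier set is the intersection of $B$ with the line through $v(0)$ in direction $w$. As $v(0)$ is extreme, this is a possibly degenerate segment with endpoint $v(0)$.

For small $t$ of one sign, it follows that $d[v(t),U_0]\ge\frac12|t||w|$, whereas $|c+A^*v(t)|=O(t^2)$. So (5.1) requires $2-1/\alpha\le\frac12$. ∎

Finally, let $K$ be the cone of negative semidefinite $r\times r$ matrices, so that $N$ is the positive semidefinite cone. Choose $\bar U\in U_0$ of maximal rank. Partition matrices into blocks, with index 1 for the range of $\bar U$ and index 2 for its kernel. Let $F$ be the subspace of matrices whose blocks $12$ and $22$ vanish. Maximality of the rank implies $U_0\subset F$.

The condition in the next theorem is of the kind used by Pataki [15], and its Lipschitz conclusion is close to the error bounds studied in [8]. Our interest is in the gap and in the sharp exponent.

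**THEOREM 5.3:** *Let (1.1) be admissible, with this cone $K$ and with $g(x_0)=0$.*

*(a) If every $V\in\ker A^*$ with $V_{22}\succeq0$ belongs to $F$, then (P) and (M) hold. Otherwise no exponent greater than $2/3$ is admitted.*

*(b) The exponent $\alpha_r:=2^{r-1}/(2^r-1)$ is always admitted. For each $r\ge2$, some admissible problem in $r$ variables admits no larger one.*

PROOF: (a) Suppose the condition holds. Modulo $F$, the closed cone $\{V\mid V_{22}\succeq0\}$ meets the image of $\ker A^*$ only at zero. By compactness, $d[V,F]\le C|A^*V|$ on this cone.

Let $U\succeq0$ be near $U_0$, and put $\tau:=|c+A^*U|$. Applying the last inequality to $U-\bar U$ shows that $U$ is within $C\tau$ of $U':=\operatorname{diag}(U_{11},0)\succeq0$. Choose $W\in F$ with $A^*W=A^*(U'-\bar U)$ and $|W|\le C\tau$. Since $\bar U_{11}$ is positive definite,

$$(1-\theta)(U'-W)+\theta\bar U\in U_0$$

for some $\theta\in[0,C\tau]$. Thus (5.1) holds with $\alpha=1$.

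If the condition fails, choose $V\in\ker A^*\setminus F$ with $V_{22}\succeq0$. A Schur complement shows that

$$U(t):=\bar U+tV+Mt^2I\succeq0$$

for a large fixed $M$ and all small $t>0$. We have $|c+A^*U(t)|=O(t^2)$, while $d[U(t),U_0]\ge t\,d[V,F]-O(t^2)$. Theorem 5.1 excludes every exponent above $2/3$.

(b) Sturm [18] proved the following bound. If an affine subspace meets the positive semidefinite cone of order $r$, then on bounded subsets of the cone the distance to the intersection is at most a constant times the $2^{1-r}$-th power of the distance to the subspace. Since $2-1/\alpha_r=2^{1-r}$, Theorem 5.1 gives the first assertion.

For the second we adapt Sturm's example. In (2.4), take $c=(-1,0,\dots,0)$ and define $A$ by

$$A^*U=\big(U_{11},\ U_{22}-U_{13},\ \dots,\ U_{r-1,r-1}-U_{1r},\ U_{rr}\big).$$

If $U\succeq0$ and the last $r-1$ components vanish, then successively $U_{rr}=0,\dots,U_{22}=0$. Hence the constraints are regular, and the only multiplier is $\operatorname{diag}(1,0,\dots,0)$. The problem is admissible.

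Now let $U=zz^{\mathsf T}$, where $z_1=1$ and $z_i=t^{2^{i-2}}$ for $2\le i\le r$. Then

$$|c+A^*U|=t^{2^{r-1}},\qquad d[U,U_0]\ge t .$$

So (5.1) requires $2-1/\alpha\le2^{1-r}$, that is, $\alpha\le\alpha_r$. ∎

The worst-case exponents for matrices of order $1,2,3,4,\dots$ are therefore $1,\frac23,\frac47,\frac8{15},\dots$. The first is Robinson's, and their limit is the exponent $\frac12$ of the general square-root estimate.
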